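# On Residual Minimization for Interface Problems: Three Limit Equations, Sharp Thresholds, and Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Zhou observed that a physics-informed neural network (PINN) applied to an elliptic equation with a discontinuous coefficient returns the solution of a modified equation. They took this observation as a hypothesis. We determine what training selects for wide networks trained by gradient flow at random points of mean spacing $h$, when the jump of the coefficient is smoothed over a width $\varepsilon\ge0$. In every dimension there are three regimes, and we characterize each by a necessary and sufficient condition on $(\varepsilon,h)$. For thin layers, including $\varepsilon=0$, the hypothesis holds. For thick layers the exact solution is learned. In between, the network has zero training loss but converges to the solution of a fourth-order problem in which no flux crosses the interface. This limit violates the equation even away from the interface. It occurs also when the samples resolve the layer, and neither early stopping nor extra samples in the layer recover the exact solution.

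**Keywords:** residual minimization, PINN, implicit bias, modified equation, stochastic homogenization

**AMS:** 35B27, 35R05, 65N35, 68T07

## 1 Introduction

Residual minimization (RM) methods, of which the PINN [21] is the best known, train a network to satisfy a differential equation at finitely many points. Infinitely many functions do so [8, 15]. The computed solution is therefore decided by the implicit bias of training.

Luo and Zhou [17] showed that this matters already for $-\operatorname{div}(a\nabla u)=f$ with discontinuous $a$. Random samples miss the singular part of $\nabla a$, and deleting that part gives a modified equation with solution $\tilde u$. They proved that $\tilde u\ne u$ generically, and that a small modified population risk forces closeness to $\tilde u$. That training finds $\tilde u$ is their Hypothesis 3.1. They leave open its justification through the training process and its relation to the frequency principle [29]. Their explanation also suggests a remedy: smooth the coefficient, so that the samples see the interface.

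Existing theory does not settle these questions. Convergence theorems treat regular solutions [24] or build the transmission conditions into the loss [12, 28]; see also the method of [25]. Wide PINNs follow a kernel gradient flow [13, 16, 26]. The associated bias has been studied for fixed operators in [23, 27], and the stiffness caused by oscillating coefficients in [11]. Wrong limits of minimizing sequences of the population loss are exhibited for nonlinear equations in [10]. Experiments in [2] attribute several failures of PINNs to overfitting. To our knowledge, none of these works identifies the limit selected by training on an interface problem.

In this paper we identify it. We prove the hypothesis of [17] for wide networks and two-phase coefficients, and find how much smoothing it survives. Further smoothing first produces a different failure, which we call *locking* by analogy with finite elements [3]. Success requires polynomially more samples than resolving the layer does. The mechanism is as follows: **training hides a residual of order one between the samples whenever this is cheaper than carrying flux across the interface.**

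Several tools are borrowed. Comparison of minimum-norm interpolants with sums of bumps appears in [5, 22]. Our sampling inequality follows [19] and, for random points, [14]. The lower threshold is a capacity effect of the kind found in perforated domains [1, 7]. The homogenization step uses stationary correctors [20] and Tartar's method of oscillating test functions.

Section 2 gives the setting and Section 3 states the results. Section 4 constructs functions of zero risk, and Section 5 derives the constraints that such functions obey. Section 6 computes the cost of a hidden residual. Section 7 proves the main theorems, and Section 8 discusses their scope. The appendix treats the infinite-width limit.

## 2 Preliminaries

### 2.1 Elliptic equations with a sharp or smoothed interface

**Assumption 2.1 (interface).** The domain $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded and smooth. A smooth compact hypersurface $\Gamma\subset\Omega$ without boundary (a finite set if $d=1$) separates $\Omega$ into open sets $\Omega_-$ and $\Omega_+$, one on each side. The function $f$ is piecewise smooth, that is, smooth up to the boundary on each of $\Omega_\pm$. The profile $\alpha\in C^\infty(\mathbb R)$ is positive and equals $a_\pm$ on $\pm[1,\infty)$, where $a_+\ne a_-$.

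Let $t(x)$ be the signed distance to $\Gamma$, positive in $\Omega_+$. Let $\nu$ be a smooth field equal to $\nabla t$ near $\Gamma$, and put $S_\rho=\{|t|<\rho\}$. Define $a_\varepsilon=\alpha(t/\varepsilon)$ for $\varepsilon>0$, and $a_0=a=a_\pm$ on $\Omega_\pm$. At points off $\Gamma$, automatic differentiation evaluates
$$L_\varepsilon v=-a_\varepsilon\Delta v-\nabla a_\varepsilon\cdot\nabla v .$$
We write $g_\varepsilon=f/a_\varepsilon$ and $g=g_0$. For real $j\ge0$, the symbol $\|v\|_j$ denotes $\|(1-\Delta)^{j/2}v\|_{L^2}$ on $\mathbb R^d$ and the corresponding quotient norm on $H^j(\Omega)$.

### 2.2 Residual minimization with wide networks

Let $X_n$ consist of $n$ independent uniform points of $\Omega$, and put $h=(|\Omega|/n)^{1/d}$. For $\gamma>0$, the empirical risk is
$$R_n(v)=h^d\sum_{x\in X_n}(L_\varepsilon v(x)-f(x))^2+\gamma\int_{\partial\Omega}v^2 .$$
A wide network follows the gradient flow of $R_n$ in the reproducing kernel Hilbert space $\mathcal H$ of its tangent kernel. The next assumption is a quantitative frequency principle.

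**Assumption 2.2 (kernel).** We have $\mathcal H=H^s(\Omega)$ with equivalent norms, where $m:=s-2>d/2$. There is a positive $\omega\in C^\infty(\bar\Omega)$ such that $\|v_i\|_{\mathcal H}^2-\|\omega v_i\|_s^2\to0$ whenever $v_i\rightharpoonup0$ in $H^s(\Omega)$.

Call $v\in\mathcal H$ *admissible* if $v=0$ on $\partial\Omega$ and $L_\varepsilon v=f$ at all samples. Disjoint bumps show that admissible functions exist almost surely. Let $u_n$ be the one of least $\mathcal H$-norm. Then
$$\|u_n\|_{\mathcal H}^2=\langle u_n,w\rangle_{\mathcal H}\quad\text{for every admissible }w. \tag{2.1}$$
We can write $R_n(v)=\|B(v-u_n)\|^2$ with $B$ bounded and $u_n\perp\ker B$. The gradient flow started at zero is therefore $u_n(\tau)=(I-e^{-2\tau B^*B})u_n$. It satisfies
$$\lim_{\tau\to\infty}u_n(\tau)=u_n,\qquad \|u_n(\tau)\|_{\mathcal H}\le\|u_n\|_{\mathcal H},\qquad R_n(u_n(\tau))\le R_n(0). \tag{2.2}$$
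We call $u_n$ the **RM solution**.

**Proposition 2.3 (two-layer networks).** *Let $k\ge4$ be an integer, let $\bar\Omega\subset B(0,R_0)$, and let*
$$u_\theta(x)=M^{-1/2}\sum_{i=1}^Mc_i(w_i\cdot x+b_i)_+^k .$$
*Initialize the neurons in independent pairs, each with outer weights $+1,-1$ and a common $(w,b)$ uniform on $\mathbb S^{d-1}\times[-R_0,R_0]$. Train all parameters by the gradient flow of $R_n(u_\theta)$. For fixed samples, $\varepsilon$ and $\tau$, almost surely $u_{\theta(\tau)}\to u_n(\tau)$ in $C^2(\bar\Omega)$ as $M\to\infty$. Assumption 2.2 holds with $s=k+(d-1)/2$ and $\omega=c(1+|x|^2)^{-1/2}$.*

*If only the outer weights are trained, the same holds with $s=k+(d+1)/2$ and constant $\omega$.*

### 2.3 Three candidate limits and an example

The **exact solution** $u$ and the **modified solution** $\tilde u$ of [17] are the solutions in $H^1_0(\Omega)$ of
$$-\operatorname{div}(a\nabla u)=f,\qquad -a\Delta\tilde u=f .$$
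Both are continuous and piecewise smooth by regularity for transmission problems [18, Chapter 4]. The quantities $a\partial_\nu u$ and $\partial_\nu\tilde u$ are continuous across $\Gamma$.

**Definition 2.4 (locked solution).** The function $\hat u$ is the unique minimizer of
$$\mathcal E(v)=\int_{\Omega\setminus\Gamma}\omega^2|\Delta v+g|^2\,dx
\quad\text{over}\quad \mathcal A=\{v\in H^2(\Omega)\cap H^1_0(\Omega):\partial_\nu v=0\text{ on }\Gamma\}.$$

In particular, $\hat u$ solves the fourth-order equation $\Delta(\omega^2(\Delta\hat u+g))=0$ in $\Omega_\pm$.

If $\partial_\nu\tilde u=0$ on $\Gamma$, the three functions coincide. Conversely, if two of them coincide, their interface conditions force $\partial_\nu\tilde u=0$ on $\Gamma$. We call $f$ **generic** if $\partial_\nu\tilde u\not\equiv0$ on $\Gamma$. This is the condition $f\notin\operatorname{Ker}(T-I)$ of [17].

**Example 2.5 (one dimension).** The experiment of [17] has $\Omega=(-1,1)$, with $(a,f)=(\frac12,0)$ for $x<0$ and $(a,f)=(1,-2)$ for $x>0$. Take $\omega=1$. Among $v\in\mathcal A$ with $v(0)=c$, the minimum of $\mathcal E$ is $3c^2+3(c+1)^2$. This gives the last row of the table.

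| | $x<0$ | $x>0$ |
|---|---|---|
| $u$ | $-\frac23-\frac23x$ | $-\frac23-\frac13x+x^2$ |
| $\tilde u$ | $-\frac12-\frac12x$ | $-\frac12-\frac12x+x^2$ |
| $\hat u$ | $-\frac12+\frac34x^2+\frac14x^3$ | $-\frac12+\frac14x^2+\frac14x^3$ |

The function $\hat u$ satisfies the differential equation on no interval.

## 3 Main contributions

Assumptions 2.1 and 2.2 hold from now on. We let $n\to\infty$ and $\varepsilon=\varepsilon_n\to0$, with $\varepsilon_n\ge0$.

### 3.1 Determining the limit of training

Define
$$\varepsilon_-=\begin{cases}h,&d=1,\\ h^2\log(1/h),&d=2,\\ h^2,&d\ge3,\end{cases}\qquad\qquad \varepsilon_+=h^{\frac{2m}{2m+1}} .$$

**Theorem 3.1 (necessary and sufficient conditions for each limit).** *Let $f$ be generic. With convergence understood in $H^1(\Omega)$ in probability:*

1. *$u_n\to\tilde u$ if and only if $\varepsilon/\varepsilon_-\to0$.*
2. *$u_n\to\hat u$ if and only if $\varepsilon/\varepsilon_-\to\infty$ and $\varepsilon/\varepsilon_+\to0$.*
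3. *$u_n\to u$ if and only if $\varepsilon/\varepsilon_+\to\infty$.*

*The conditions are sufficient for non-generic $f$ as well. In case 2, $h^{2m}\|u_n\|_{\mathcal H}^2\to\kappa\mathcal E(\hat u)$ in probability, where $\kappa=\kappa(d,m)\in(0,\infty)$.*

Case 1 with $\varepsilon=0$ is the hypothesis of [17] in the present setting. For $d\ge3$ it remains true with $o(n^{1-2/d})$ samples inside the layer. The modified equation thus persists well after the samples begin to see the interface.

For $d\ge3$, locking occurs exactly when
$$\varepsilon^{-d/2}\ll n\ll\varepsilon^{-d-d/(2m)} .$$
This range extends beyond $n\asymp\varepsilon^{-d}$, where the layer becomes resolved. For smooth $f$ and $\varepsilon>0$, the solution of the smoothed equation is itself admissible and tends to $u$. The failure is then due entirely to the choice that training makes among global minimizers.

### 3.2 Ruling out two remedies

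**Theorem 3.2 (no stopping time helps).** *If $f$ is generic and $\varepsilon/\varepsilon_+\to0$, then*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\inf_{\tau\ge0}\|u_n(\tau)-u\|_{L^2}<\eta\Big)=0 .$$

**Theorem 3.3 (no refinement of the layer helps).** *Let $f\in C^\infty(\bar\Omega)$, $\varepsilon/h\to\infty$ and $\varepsilon/\varepsilon_+\to0$. Add to $X_n$ any finite subset of $S_\varepsilon$, possibly depending on $X_n$. The resulting RM solutions still converge to $\hat u$ in $H^1(\Omega)$ in probability.*

### 3.3 Connection of the contributions

Define the **cost** $\mathcal C(v)=h^{2m}\|v\|_{\mathcal H}^2$. The proof compares three ways of fitting the samples.

| Limit | Construction | Cost |
|---|---|---|
| $\tilde u$ | flatten the function around each sample in the layer | $O(\varepsilon/\varepsilon_-)$ |
| $u$ | form a kink of width $\varepsilon$ | $O((\varepsilon_+/\varepsilon)^{2m+1})$ |
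| $\hat u$ | block the flux and hide the residual between samples | $\kappa\mathcal E(\hat u)$ |

Propositions 4.4 and 6.3 give these upper bounds, up to terms tending to zero. Propositions 5.4, 5.5 and 6.2 identify the limit once the cost is known.

## 4 Hiding a residual between the samples

### 4.1 Conventions

In Sections 4–6 the sample is $X=h\Xi\cap\Omega$, where $\Xi$ is a Poisson process of unit intensity on $\mathbb R^d$. Admissibility refers to $X$. We return to $X_n$ in Section 7. Constants $c,C$ do not depend on $h$, $\varepsilon$ or $X$.

We use $O_P$ and $o_P$ in the usual sense. Suppose we are given countably many $O_P(1)$ or $o_P(1)$ sequences, and events whose probabilities are bounded below. We can pick one outcome in each event so that the $O_P(1)$ sequences stay bounded and the $o_P(1)$ sequences tend to zero. Indeed, each $o_P(1)$ sequence is $O_P(c_h)$ for some $c_h\to0$, and a union bound applies.

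We call such a choice a **typical sequence**. It suffices to check convergence in probability along typical sequences of arbitrary subsequences. Test functions are always taken from a countable dense family.

Dividing the equation by $a_\varepsilon$, we write the sample constraints as $Pv=g_\varepsilon$ on $X$, where
$$Pv=-\Delta v-b_\varepsilon\partial_\nu v,\qquad b_\varepsilon=\varepsilon^{-1}(\alpha'/\alpha)(t/\varepsilon),\qquad b_0=0 .$$
Put $\ell=\max(h,\varepsilon)$ and fix an integer $J\ge s$.

Let $\mathcal Z_\rho=(\rho/\sqrt d)\mathbb Z^d$. Its cubic cells satisfy $Q_z\subset\bar B(z,\rho/2)$. Let $(\eta_z)$ be a partition of unity by translates of a fixed rescaled bump, with $\eta_z$ supported in $B(z,\rho)$. If $\rho\le1$ and each $w_z$ is supported in $B(z,2\rho)$, then
$$\Big\|\sum_{z\in\mathcal Z_\rho}w_z\Big\|_j^2\le C\rho^{d-2j}\sum_z\|w_z(\rho\,\cdot)\|_j^2 . \tag{4.1}$$
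For integer $j$ this follows from bounded overlap. For real $j$, insert fixed cutoffs and interpolate at $\rho=1$, then rescale.

### 4.2 Local corrections

For $z\in\mathcal Z_h$ let $N_z=\#(h\Xi\cap B(z,2h))$. Divide $B(z,2h)\setminus B(z,h)$ into $N_z+1$ shells of equal thickness. One of them contains no sample. Hence there is $\chi_z\in C_c^\infty(B(z,2h);[0,1])$ that equals $1$ on $B(z,h)$, is identically $0$ or $1$ near each sample, and satisfies
$$|D^j\chi_z|\le C_j(1+N_z)^jh^{-j}. \tag{4.2}$$

Random samples may be very close together. The next lemma controls the effect of this on interpolation.

**Lemma 4.1 (correction with vanishing gradient).** *There are identically distributed, almost surely finite variables $Z_z$ with the following property. For any data $r$ on $X\cap Q_z$ there is $\psi\in C_c^\infty(B(z,2h))$ with*
$$\nabla\psi=0\ \text{ and }\ -\Delta\psi=r\mathbf 1_{Q_z}\ \text{ on }X,\qquad \|\psi(h\,\cdot)\|_{C^J}\le h^2Z_z\max|r| .$$
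*Their law does not depend on $h$. If $d\ge2$, then $\mathbb EZ_z^q<\infty$ for $0<q<2$.*

*Proof.* Rescale to $h=1$. Let $y_0,\dots,y_N$ be the points of $\Xi\cap B(z,2)$. We seek a polynomial $p$ with $\nabla p(y_j)=0$ and $\Delta p(y_j)=\delta_{0j}$. The function $\psi$ is then $\chi_z$ times a linear combination of such polynomials. For $d=1$, Hermite interpolation suffices.

For $d\ge2$ put $\zeta=(y-y_0)_1+i(y-y_0)_2$. The values $\zeta_j=\zeta(y_j)$ are almost surely distinct. With indices running over $1,\dots,N$, define polynomials $F,G$ vanishing at $0$ by
$$F'(\zeta)=\prod_k\Big(1-\frac\zeta{\zeta_k}\Big),\qquad G'(\zeta)=-\sum_j\overline{F(\zeta_j)}\,\frac\zeta{\zeta_j}\prod_{k\ne j}\frac{\zeta-\zeta_k}{\zeta_j-\zeta_k}.$$
Set $p=\frac14\operatorname{Re}(\bar\zeta F+G)$. Then $\Delta p=\operatorname{Re}F'$ and $8\partial_{\bar\zeta}p=F+\zeta\overline{F'}+\overline{G'}$. Hence $p$ has the required values.

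Integrating $F'$ along $[0,\zeta_j]$ gives $|F(\zeta_j)/\zeta_j|\le\prod_{k\ne j}(1+|\zeta_j|/|\zeta_k|)$. Moreover,
$$\frac{1+|\zeta_j|/|\zeta_k|}{|\zeta_j-\zeta_k|}\le\frac1{|\zeta_k|}+\frac2{|\zeta_j-\zeta_k|}.$$
Cauchy's estimates now yield
$$\|p\|_{C^J(B(z,2))}\le C^{N+1}\Big[\prod_k\frac1{|\zeta_k|}+\sum_j\prod_{k\ne j}\Big(\frac1{|\zeta_k|}+\frac1{|\zeta_j-\zeta_k|}\Big)\Big].$$
Given $N$, the points are independent and uniform in the ball. Condition also on $y_0$ and, for the $j$th product, on $y_j$. The factors are then independent. They have bounded $q$th moments because $|\zeta|^{-q}$ is locally integrable in the plane.

The conditional $q$th moment is therefore at most $C^{N+1}$. This remains true after using (4.2) and summing over the choice of $y_0$. A Poisson variable has all exponential moments, which proves the lemma. ∎

**Lemma 4.2 (hiding a residual).** *There is $\Theta=O_P(h^{3/8})$ with the following property. Let $r$ be a function that is smooth on $\{|t|>h\}$ and vanishes within distance $5h$ of $\partial\Omega$. Put $M_z=\sum_{j\le J}h^j\sup_{B(z,h)}|D^jr|$. Then there is $w\in C_c^\infty(\Omega)$, supported within distance $3h$ of $\operatorname{supp}r$, such that $Pw=r$ on $X$ and*
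$$h^{-2}\|w\|_0+h^m\|w\|_s\le C\Big(h^d\sum_{|t(z)|>4h}(1+N_z)^{2J}M_z^2\Big)^{1/2}+\Theta\max_X|r| . \tag{4.3}$$

*Proof.* Suppose $|t(z)|>4h$ and $\eta_zr\not\equiv0$. Solve $Pw_z=\eta_zr$ in $B(z,3h)$ with zero boundary values. On this ball $b_\varepsilon=0$ if $\varepsilon\le h$, and $h^{j+1}|D^jb_\varepsilon|\le C_j$ otherwise. The maximum principle and Schauder estimates, after rescaling, give $\|w_z(h\,\cdot)\|_{C^J}\le Ch^2M_z$. Since $\chi_z$ is locally constant at the samples, $P(\chi_zw_z)=\eta_zr$ on $X$.

The part of $r$ not yet treated is supported in $S_{5h}$. Apply Lemma 4.1 to it, cell by cell. The resulting functions have zero gradient on $X$, so $P$ acts on them there as $-\Delta$.

Let $w$ be the sum of all these corrections. Inequality (4.1) gives (4.3) with $\Theta=C(h^d\sum_{|t(z)|\le6h}Z_z^2)^{1/2}$. This sum has $O(h^{1-d})$ terms. For $d=1$ we get $\Theta=O_P(h^{1/2})$. For $d\ge2$,
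$$\Theta\le Ch^{d/2}\Big(\sum Z_z^q\Big)^{1/q}=O_P\big(h^{d/2-(d-1)/q}\big),$$
and we take $q$ close to $2$. ∎

Call $r$ **tame** if $|r|\le C$ everywhere and $h^j|D^jr|\le C$ on $\{|t|>h\}$ for $j\le J$. If $r$ is tame and supported in $\bar S_\rho$, the right side of (4.3) is at most
$$Z+o_P(1),\qquad\text{where }\mathbb EZ^2\le C(\rho+h). \tag{4.4}$$

**Lemma 4.3 (smoothing).** *Let $v\in C^1(\bar\Omega)$ be piecewise smooth. There are smooth functions $v^h$, equal to $v$ off $S_h$, such that $v^h\to v$ in $C^1$, $|D^2v^h|\le C$ and $h^m\|v^h\|_s\to0$. If $\partial_\nu v=0$ on $\Gamma$, then $g_\varepsilon-Pv^h$ is tame.*

*Proof.* Extend the two pieces of $v$ smoothly to $v_\pm$. Then $v_+-v_-=O(t^2)$. On $S_h$ put $v^h=v_-+\vartheta(t/h)(v_+-v_-)$, where $\vartheta$ is a smooth step from $0$ to $1$ within $(-1,1)$. We have $|D^jv^h|\le Ch^{2-j}$ on $S_h$ for $j\ge2$. Thus $\|v^h\|_2\le C$ and $\|v^h\|_J\le Ch^{5/2-J}$. Interpolation gives $\|v^h\|_s=o(h^{-m})$.

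If $\partial_\nu v=0$ on $\Gamma$, then $|\partial_\nu v^h|\le C|t|$, so $b_\varepsilon\partial_\nu v^h$ is bounded. On $\{|t|>h\}$ this term vanishes if $\varepsilon\le h$. Otherwise its $j$th derivatives there, like those of $g_\varepsilon$, are $O(\varepsilon^{-j})$. ∎

### 4.3 The cost of imitating the modified and exact solutions

**Proposition 4.4 (two competitors).**

1. *If $\varepsilon=O(\varepsilon_-)$, there are admissible $w_h\to\tilde u$ in $L^2$ in probability with $\mathcal C(w_h)=O_P(\varepsilon/\varepsilon_-)+o_P(1)$. For $d=1$ this is asserted on the event $X\cap S_\varepsilon=\emptyset$, whose probability is at least $e^{-C\varepsilon/h}$.*
2. *If $\varepsilon_+=O(\varepsilon)$, there are admissible $w_h\to u$ in $L^2$ in probability with $\mathcal C(w_h)\le C(\varepsilon_+/\varepsilon)^{2m+1}+o_P(1)$.*

*Proof.* We extend a smooth function $\sigma$ on $\Gamma$ so that it is supported in a fixed tubular neighborhood and satisfies $\partial_\nu\sigma=0$ near $\Gamma$.

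(1) Let $\sigma=\partial_\nu\tilde u$ on $\Gamma$, and let $v=\tilde u-\sigma t$. Then $\partial_\nu v=0$ on $\Gamma$. Put
$$w=v^h+(1-\chi)\sigma t,$$
where the cutoff $\chi$, chosen below, equals $1$ near every point of $X\cap S_\varepsilon$. At each sample either $b_\varepsilon=0$ or $1-\chi$ vanishes nearby. Therefore, on $X$,
$$g_\varepsilon-Pw=r_0-\Delta(\chi\sigma t),\qquad r_0=g_\varepsilon-Pv^h+\Delta(\sigma t).$$
We obtain $w_h$ by adding to $w$ the corrections of Lemma 4.2 for these two terms. The function $r_0$ is tame and supported in $\bar S_\ell$, so its correction costs $o_P(1)$. It remains to bound the costs of $\chi\sigma t$ and of the second correction.

*Case $d=1$.* Take $\chi=0$.

*Case $d\ge3$.* Let $I$ be the set of $z\in\mathcal Z_h$ whose cell meets $X\cap S_\varepsilon$. Take $\chi=1-\prod_{z\in I}(1-\chi_z)$. It is supported in $S_{3h}$ and is locally constant at the samples. Hence $\Delta(\chi\sigma t)$ is bounded on $X$, and only the term with $\Theta$ appears in (4.3).

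Since $|t|\le3h$ on the support of $\chi$, (4.2) gives
$$h^{2j-4}\|\chi\sigma t\|_j^2\le Ch^{d-2}\sum_{z\in I}(1+N_z)^{2J}$$
for $j=2$ and $j=J$, and so for $j=s$. By the Mecke formula, the right side has mean at most $Ch^{d-2}\varepsilon h^{-d}=C\varepsilon/\varepsilon_-$.

*Case $d=2$.* The expected number of pairs in $X\cap S_\varepsilon$ at distance at most $4h^{1/8}$ is $O((\varepsilon h^{-2})^2h^{1/8})$, which tends to zero. We may assume there are none. Take
$$\chi(y)=\sum_{x\in X\cap S_\varepsilon}\vartheta\Big(\frac{\log|y-x|}{\log h}\Big),$$
where $\vartheta$ is a smooth step equal to $0$ on $(-\infty,\frac18]$ and to $1$ on $[\frac14,\infty)$. For $2\le j\le J+2$ we have $h^{j-2}|D^j(\chi\sigma t)(y)|\le C\sum_x\Psi(y-x)$, where
$$\Psi(y)=\Big(1+\frac1{(|y|+h^{1/4})\log(1/h)}\Big)\mathbf 1_{|y|\le2h^{1/8}},\qquad \int\Psi^2\le\frac C{\log(1/h)} .$$
The numbers $M_z$ for $\Delta(\chi\sigma t)$ obey the same bound with $y=z$. For $|t(z)|>4h$, the count $N_z$ is independent of $X\cap S_\varepsilon$.

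Consequently $\mathcal C(\chi\sigma t)$ and the square of the first term in (4.3) are both $O_P(\varepsilon h^{-2}/\log(1/h))$. The second term is $O_P(h^{3/8}h^{-1/4})=o_P(1)$.

In every case $\chi\sigma t\to0$ uniformly, and (4.3) shows that the corrections tend to zero in $L^2$.

(2) Let $\sigma=a\partial_\nu u$ on $\Gamma$. Put $T_\varepsilon(t)=\int_0^t\alpha(\xi/\varepsilon)^{-1}d\xi$, and $T_0(t)=t/a_\pm$ for $\pm t\ge0$. The function $v=u-\sigma T_0(t)$ is $C^1$ and satisfies $\partial_\nu v=0$ on $\Gamma$. Take $w=v^h+\sigma T_\varepsilon(t)$. Since $T_\varepsilon''+b_\varepsilon T_\varepsilon'=0$,
$$P(\sigma T_\varepsilon)=-T_\varepsilon'(\sigma\Delta t+2\nabla t\cdot\nabla\sigma)-T_\varepsilon\Delta\sigma .$$
Thus $g_\varepsilon-Pw$ is tame. Off $S_\varepsilon$ it equals $(T_\varepsilon-T_0)\Delta\sigma$, which is $O(\varepsilon)$ with all derivatives. Its correction costs $o_P(1)$ by (4.3).

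Finally, $\|\sigma T_\varepsilon\|_j\le C\varepsilon^{3/2-j}$ for integers $j\ge2$, and hence for $j=s$. So $\mathcal C(\sigma T_\varepsilon)\le Ch^{2m}\varepsilon^{-2m-1}$. ∎

## 5 What the samples enforce

Put $\lambda=\ell^{m+1/2}h^{-m}=(\ell/\varepsilon_+)^{m+1/2}$. For $\varepsilon>0$ put $\delta=\lambda+(\varepsilon_-/\varepsilon)^{1/2}$. The condition in Theorem 3.1(2) says that $\delta\to0$. Considering $\varepsilon\le h$ and $\varepsilon>h$ separately, we find
$$\ell^{m+1}h^{-m}\varepsilon^{-1/2}\le\delta . \tag{5.1}$$

### 5.1 A sampling inequality

Call a set $A$ *norming* for a ball $B$ if $\sup_B|p|\le C_0\max_{A\cap B}|p|$ for all polynomials $p$ of degree at most $J$. Let $|F|_{j,B}$ be the top-order Sobolev or Gagliardo seminorm. If $A$ is norming for $B$ and $B$ has radius $r$, then the Bramble–Hilbert lemma [9] and Sobolev embedding give
$$\sup_B|F|\le C\max_{A\cap B}|F|+Cr^{j-d/2}|F|_{j,B},\qquad j\in\{m,m+1\}. \tag{5.2}$$
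After extending $F$ to $\mathbb R^d$, we have $|F|_{j,B}^2\le e_F(B)$ for a measure $e_F$ of mass at most $C\|F\|_j^2$. In the fractional case, $e_F$ is obtained by letting one variable of the double integral run over $\mathbb R^d$.

Suppose $D\subset\Omega$ and $D\cap B$ contains a ball of radius $c_0r$. By Markov's polynomial inequality, any $c_1r$-dense subset of the smaller ball is norming for $B$, with suitable $c_1$ and $C_0$ depending on $c_0$. Hence
$$\mathbb P(X\cap D\text{ is not norming for }B)\le Ce^{-c(r/h)^d}. \tag{5.3}$$

**Lemma 5.1 (weighted sampling inequality).** *Let $D,D'\subset\Omega$ and $h\le\rho\le\frac12$. Suppose $D\cap B(x,r)$ contains a ball of radius $c_0r$ whenever $x\in D'$ and $\rho\le r\le1$. There is a random $Y\ge0$ on $D'$, depending only on $X\cap D$, with $\mathbb EY(x)^k\le C_k$ for all $k$, such that the following holds with probability tending to one. For every $F\in H^m(\Omega)$ there is $U\ge0$ with*
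$$\sup_{B(x,\rho)\cap\Omega}|F|\le(\rho/h)^mY(x)U(x)\quad(x\in D'),\qquad \|U\|_0^2\le C\Big(h^{2m}\|F\|_m^2+h^d\sum_{X\cap D}F^2\Big).$$

*Proof.* Let $R(x)$ be the least $R\in\{1,2,4,\dots\}$ such that $R\rho\le1$ and $X\cap D$ is norming for $B(x,R\rho)$. Put $R(x)=1$ if there is none. By (5.3), all moments of $R(x)$ are uniformly bounded. Such an $R$ exists for every $x$ once $X$ meets all balls in $\Omega$ of a certain fixed radius. This event has probability tending to one.

Let $\mu=h^{2m}e_F+h^d\sum_{y\in X\cap D}F(y)^2\delta_y$, and let $r=R(x)\rho$. Since $r\ge h$ and $m>d/2$, (5.2) gives
$$\sup_{B(x,r)}|F|\le C(r/h)^m\big(r^{-d}\mu(B(x,r))\big)^{1/2}.$$
Take $Y(x)=CR(x)^{m+1}$ and $U(x)^2=\sum_{R}R^{-2}(R\rho)^{-d}\mu(B(x,R\rho))$, summing over dyadic $R\ge1$. Fubini's theorem bounds $\|U\|_0^2$ by $C\mu(\mathbb R^d)$. ∎

Define
$$\mathcal M(v)^2=h^{2m}\|v\|_s^2+h^d\sum_{X\setminus S_\varepsilon}|\Delta v|^2 .$$
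Apply Lemma 5.1 with $D=\Omega\setminus S_\varepsilon$, first for $(D',\rho)=(\Omega\setminus S_\ell,h)$ and then for $(S_\ell,4\ell)$. We obtain a weight $Y$ on $\Omega$ that is **independent of $X\cap S_\varepsilon$**. With probability tending to one, every $v\in H^s(\Omega)$ satisfies
$$|\Delta v|\le YU\ \text{ off }S_\ell,\qquad \sup_{B(x,4\ell)}|\Delta v|\le(\ell/h)^mY(x)U(x)\ \text{ for }x\in S_\ell, \tag{5.4}$$
where $\|U\|_0\le C\mathcal M(v)$. All $O_P$ factors in the next two lemmas are uniform in $v$.

**Lemma 5.2 (control of the Laplacian).** *Let $p$ be the exponent conjugate to $p'=2+2/d$. Then*
$$\|\Delta v\|_{L^p(\Omega\setminus S_\ell)}\le O_P(1)\mathcal M(v),\qquad \|\mathbf 1_{S_\ell}\Delta v\|_{L^1}+\|\mathbf 1_{S_\ell}\Delta v\|_{H^{-1}}\le O_P(\lambda)\mathcal M(v).$$

*Proof.* Let $1/k=1/2-1/p'$. We have $\|Y\|_{L^k(\Omega)}=O_P(1)$ and $\|Y\|_{L^k(S_\ell)}=O_P(\ell^{1/k})$. Hölder's inequality in (5.4) gives the first bound, and also
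$$\|\Delta v\|_{L^p(S_\ell)}\le O_P(\ell^{1/k})(\ell/h)^m\mathcal M(v).$$
The trace theorem on the level sets of $t$ gives $\|\varphi\|_{L^{p'}(S_\ell)}\le C\ell^{1/p'}\|\varphi\|_1$. Together with $|S_\ell|\le C\ell$, this proves the second bound. ∎

### 5.2 Locking occurs

Let $\varepsilon>0$. Fix a smooth $\beta\ge0$ of integral one whose support is a compact interval on which $\alpha'\ne0$. Let $\varrho_h$ be a radial mollifier supported in $B(0,h)$. For $\varphi\in C_c^\infty(\Omega)$ define
$$I(v)=\frac{h^d}\varepsilon\sum_X\varphi\,\beta(t/\varepsilon)\,\partial_\nu(\varrho_h*v),\qquad \bar I(v)=\frac1\varepsilon\int\varphi\,\beta(t/\varepsilon)\,\partial_\nu(\varrho_h*v),$$
$$\mathcal D(v)=\frac{h^d\ell}\varepsilon\sum_{x\in X\cap S_\varepsilon}\sup_{B(x,h)}|\Delta v| .$$
With $\bar\beta(\xi)=\int_{-\infty}^\xi\beta$, integration by parts gives
$$\bar I(v)=-\int\bar\beta(t/\varepsilon)\big(\varphi\,\varrho_h*\Delta v+\nabla\varphi\cdot\varrho_h*\nabla v\big). \tag{5.5}$$

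**Lemma 5.3 (sampled flux).** *For $v\in H^s\cap H^1_0$ we have*
$$\mathcal D(v)+|I(v)-\bar I(v)|\le O_P(\delta)\mathcal M(v).$$
*If $v$ is admissible, then also $|I(v)|\le O_P(\varepsilon)+C\mathcal D(v)$.*

*Proof.* Let $N(y)=\#(X\cap S_\varepsilon\cap B(y,\ell))$. Averaging (5.4) over $B(x,\ell)\cap S_\ell$ for each sample $x$ in the layer gives
$$\mathcal D(v)\le C\frac{h^d\ell^{1-d}}\varepsilon\Big(\frac\ell h\Big)^m\int_{S_\ell}NYU .$$
The variable $N(y)$ is independent of $Y$ and is Poisson with mean at most $C\varepsilon\ell^{d-1}h^{-d}$. Thus $\mathbb E\int_{S_\ell}N^2Y^2\le C\varepsilon(\ell/h)^{2d}$. The Cauchy–Schwarz inequality and (5.1) give the bound for $\mathcal D$.

The gradient of the Dirichlet Green function is $O(|x-y|^{1-d})$. Hence, for $x\in S_\varepsilon$,
$$\partial_\nu(\varrho_h*v)(x)=\int k_h(x,y)\Delta v(y)\,dy,\qquad |k_h(x,y)|\le C(h+|x-y|)^{1-d}.$$
It follows that $I(v)-\bar I(v)=\int W\Delta v$, where $W(y)$ is a centered Poisson sum over $X\cap S_\varepsilon$ that does not depend on $v$. Its variance satisfies
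$$\mathbb EW(y)^2\le Ch^d\varepsilon^{-2}\int_{S_\varepsilon}(h+|x-y|)^{2-2d}dx .$$
The integral of $(h+|x-y|)^{2-2d}$ in $y$ is $O(\varepsilon_-h^{-d})$ over $\Omega$ and $O(\ell h^{1-d})$ over $S_\ell$. Since $W$ and $Y$ are independent,
$$\mathbb E\int_\Omega Y^2W^2\le C\frac{\varepsilon_-}\varepsilon,\qquad \Big(\frac\ell h\Big)^{2m}\mathbb E\int_{S_\ell}Y^2W^2\le C\Big(\frac\ell h\Big)^{2m}\frac{h\ell}\varepsilon\le C\delta^2 .$$
Together with (5.4), this bounds $I-\bar I$.

Now let $v$ be admissible. At a sample with $\beta(t/\varepsilon)\ne0$ we have $|b_\varepsilon|\ge c/\varepsilon$. The equation then gives $|\partial_\nu v|\le C\varepsilon(1+|\Delta v|)$ there.

Let $\mathsf N$ be the fundamental solution of $\Delta$. Then $v-\varrho_h*v=(\mathsf N-\varrho_h*\mathsf N)*\Delta v$. By the mean value property this kernel is supported in $\bar B(0,h)$, and its gradient has $L^1$-norm $Ch$. Therefore
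$$|\nabla v(x)-\nabla(\varrho_h*v)(x)|\le Ch\sup_{B(x,h)}|\Delta v| .$$
Summing over the $O_P(\varepsilon h^{-d})$ samples in the layer proves the last assertion. ∎

**Proposition 5.4 (locking).** *Let $\delta\to0$. Along a typical sequence, admissible functions $v_h$ of bounded cost are precompact in $H^1_0(\Omega)$. Every limit $v$ belongs to $W^{2,p}(\Omega)$ and satisfies $\partial_\nu v=0$ on $\Gamma$.*

*Proof.* Since $\Delta v_h=-g$ on $X\setminus S_\varepsilon$, the numbers $\mathcal M(v_h)$ are bounded. By Lemma 5.2, $\Delta v_h$ is the sum of a term bounded in $L^p$ and a term tending to zero in $L^1$ and $H^{-1}$. The embedding $L^p\subset H^{-1}$ is compact. Hence a subsequence converges in $H^1_0$ to some $v$ with $\Delta v\in L^p(\Omega)$.

Passing to the limit in (5.5) gives
$$\bar I(v_h)\to-\int_{\Omega_+}\operatorname{div}(\varphi\nabla v)=\int_\Gamma\varphi\,\partial_\nu v .$$
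By Lemma 5.3 this limit is zero for every test function $\varphi$. ∎

### 5.3 Sequences of vanishing cost

**Proposition 5.5 (rigidity).** *Let $v_h$ be admissible with $\mathcal C(v_h)=o_P(1)$.*

1. *If $\varepsilon=O(\varepsilon_+)$, then $v_h\to\tilde u$ in $H^1$ in probability.*
2. *If $\varepsilon_+=O(\varepsilon)$, then $v_h\to u$ in $H^1$ in probability.*
3. *If $\varepsilon\asymp\varepsilon_-$ or $\varepsilon\asymp\varepsilon_+$, then $f$ is not generic.*

*Proof.* (1) Put $e_h=v_h-\tilde u^h$, with $\tilde u^h$ from Lemma 4.3. On $X\setminus S_\varepsilon$ the function $\Delta e_h$ is bounded, and it vanishes at those of these samples that lie off $S_h$. Thus $\mathcal M(e_h)=o_P(1)$. As $\lambda=O(1)$, Lemma 5.2 gives $\Delta e_h\to0$ in $L^1$ and $H^{-1}$. Hence $e_h\to0$ in $H^1$.

(2) Write $v=v_h$ and $q=\partial_\nu v$. Consider the $O(\varepsilon^{1-d})$ balls $B=B(z,8\varepsilon)$ with $z\in\mathcal Z_\varepsilon$ and $|t(z)|\le2\varepsilon$. The ratio $\varepsilon/h$ grows at least like a power of $1/h$. By (5.3), with probability tending to one, both $X\setminus S_\varepsilon$ and $X\cap\{t/\varepsilon\in\operatorname{supp}\beta\}$ are norming for all these balls.

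Using the equation at these two sets of samples in (5.2), we obtain
$$\sup_B|\Delta v|\le C+C\varepsilon^{m-d/2}|\Delta v|_{m,B},$$
$$\sup_B|q|\le C\varepsilon\big(1+\sup_B|\Delta v|\big)+C\varepsilon^{m+1-d/2}|q|_{m+1,B}.$$
Consequently
$$\|q(\varepsilon\,\cdot)\|_{H^m(B/\varepsilon)}\le C\varepsilon+C\varepsilon^{m+1-d/2}\big(|\Delta v|_{m,B}+|q|_{m+1,B}\big).$$
The functions $\varepsilon b_\varepsilon\eta_z$ are bounded in $C^J$ after rescaling by $\varepsilon$. So (4.1) gives
$$\|b_\varepsilon q\|_m^2\le C\varepsilon^{1-2m}+C\|v\|_s^2 .$$
It follows that $h^m\|Pv\|_m=o_P(1)$.

Choose smooth deterministic $g^h\to g$ in $L^2$, slowly enough that $h^m\|g^h\|_m\to0$. The variable $h^d\sum_X(Pv-g^h)^2$ has mean $\|g_\varepsilon-g^h\|_0^2\to0$. Lemma 5.1 with $D=D'=\Omega$ and $\rho=h$ therefore gives $Pv-g^h\to0$ in $L^p$. Hence $L_\varepsilon v\to f$ in $H^{-1}$. Finally,
$$-\operatorname{div}(a_\varepsilon\nabla(v-u))=L_\varepsilon v-f+\operatorname{div}((a_\varepsilon-a)\nabla u)\to0\quad\text{in }H^{-1},$$
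and uniform ellipticity gives $v\to u$ in $H^1$.

(3) If $\varepsilon\asymp\varepsilon_+$, parts (1) and (2) give $u=\tilde u$.

If $\varepsilon\asymp\varepsilon_-$, then $\delta=O(1)$. Part (1), formula (5.5) and Lemma 5.3 show that $\mathcal D(e_h)$ and $I(e_h)$ are $o_P(1)$. Since $\mathcal D(\tilde u^h)=O_P(\ell)$, Lemma 5.3 also gives $I(v_h)=o_P(1)$. Thus $I(\tilde u^h)=o_P(1)$.

This last variable has variance $O(h^d/\varepsilon)=O(1)$, and its mean tends to $\int_\Gamma\varphi\,\partial_\nu\tilde u$. By uniform integrability, that integral vanishes for every $\varphi$. ∎

## 6 The homogenized cost of a residual

### 6.1 The cell problem

A stationary field is a random function satisfying $\Phi(y;\Xi)=\Phi(0;\Xi-y)$. Write $\Phi_h=\Phi(\cdot/h)$. If $\Phi(0)$ is integrable, the ergodic theorem gives $\int\psi\Phi_h\to\mathbb E\Phi(0)\int\psi$ in probability for $\psi\in C_c(\mathbb R^d)$.

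Let $\Lambda=(-\Delta)^{m/2}$. Its kernel is $O(|y|^{-d-m})$ away from the origin, so it acts on bounded smooth functions with bounded derivatives. Let $\mathcal V$ be the space of smooth stationary fields that vanish on $\Xi$ and whose derivatives of each order, including zero, have a deterministic bound. Define
$$\kappa=\inf\{\mathbb E|\Lambda\Phi(0)|^2:\Phi\in\mathcal V,\ \mathbb E\Phi(0)=1\}. \tag{6.1}$$

**Lemma 6.1 (dual field).** *We have $0<\kappa<\infty$. There is a stationary field $G$ with $\mathbb EG(0)^2=1/\kappa$ such that, almost surely,*
$$\int r=h^m\int G_h\,\Lambda r \tag{6.2}$$
*for all compactly supported $r\in H^m(\mathbb R^d)$ that vanish on $h\Xi$.*

*Proof.* By scaling, take $h=1$. Let $r(y;\Xi)$ be a random smooth function that vanishes on $\Xi$, is supported in a deterministic ball, and has deterministic bounds on all derivatives. Then
$$\Phi(y;\Xi)=\int r(y-z;\Xi-z)\,dz \tag{6.3}$$
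belongs to $\mathcal V$, and $\mathbb E\Phi(0)=\mathbb E\int r$. Take for $r$ a nonnegative bump times the indicator that its support contains no point of $\Xi$. This shows $\kappa<\infty$.

Let $R\ge1$ be the least dyadic radius for which $\Xi$ is norming for $B(0,R)$. For $\Phi\in\mathcal V$, (5.2) gives $|\Phi(0)|\le CR^{m-d/2}|\Phi|_{m,B(0,R)}$. If $\mu_\Phi$ is the spectral measure of $\Phi$, then for each fixed $\rho$,
$$\mathbb E|\Phi|_{m,B(0,\rho)}^2\le C\rho^d\int|\xi|^{2m}d\mu_\Phi=C\rho^d\,\mathbb E|\Lambda\Phi(0)|^2 .$$
Summing over the values of $R$, with Cauchy–Schwarz and (5.3), gives $|\mathbb E\Phi(0)|^2\le C\,\mathbb E|\Lambda\Phi(0)|^2$. Hence $\kappa>0$.

The functional $\Lambda\Phi(0)\mapsto\mathbb E\Phi(0)$ is therefore well defined on a subspace of $L^2(\mathbb P)$ and has norm $\kappa^{-1/2}$. Let $G(0)$ be its Riesz representative, and let $G$ be the corresponding stationary field. Testing with (6.3) and using stationarity gives
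$$\mathbb E\int r=\mathbb E\int G\,\Lambda r .$$
We may multiply $r$ by the indicator of any event. Thus $\int r=\int G\Lambda r$ almost surely for each such $r$.

To obtain one null set for all $r$, fix a bump $\chi$ in the unit ball with $\chi(0)=1$. For integers $K,i\ge1$, and $\psi$ in a countable dense subset of $C_c^\infty(B(0,K))$, use
$$r=\psi-\sum_{y\in\Xi}\psi(y)\chi(i(\cdot-y))$$
on the event that $\Xi\cap B(0,K+1)$ is $1/i$-separated, and $r=0$ otherwise. Since $m>d/2$, these functions approximate in $H^m$ every compactly supported $H^m$ function vanishing on $\Xi$. Both sides of (6.2) are continuous under such approximation, because $\int G^2(1+|y|)^{-d-m}<\infty$ almost surely. ∎

### 6.2 Lower bound

**Proposition 6.2 (a residual has a price).** *Along a typical sequence, let $v_h$ be admissible with bounded cost, and let $v_h\to v$ in $L^2$. Then $\Delta v\in L^2(\Omega\setminus\Gamma)$ and*
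$$\liminf\mathcal C(v_h)\ge\kappa\mathcal E(v).$$

*Proof.* We have $h^mv_h\rightharpoonup0$ in $H^s(\Omega)$. Let $W_h$ be the extension of $h^m\omega v_h$ of least norm in $H^s(\mathbb R^d)$. Then $W_h\rightharpoonup0$, and Assumption 2.2 gives $\|W_h\|_s^2=\mathcal C(v_h)+o(1)$.

Fix $\varphi\in C_c^\infty(\Omega\setminus\Gamma)$. For small $\varepsilon$, the function $r_h=\varphi\omega(\Delta v_h+g)$ vanishes on $h\Xi$. Rellich's theorem gives $h^mr_h-\varphi\Delta W_h\to0$ in $H^m$ and $h^mr_h\to0$ in $L^2$.

The commutator $[\Lambda,\varphi]$ maps $H^m$ boundedly into $H^{\min(1,m)}$, as one sees by estimating $|\xi|^m-|\xi'|^m$ in its Fourier kernel. Hence
$$h^m\Lambda r_h=\varphi\,\Lambda\Delta W_h+e_h,\qquad e_h\to0\ \text{ in }L^2_{\rm loc}.$$
For large $|x|$ we have $|e_h(x)|\le C|x|^{-d-m}\|h^mr_h\|_{L^1}$. Thus $\int e_h^2(1+|x|)^{d+m}\to0$, while $\int G_h^2(1+|x|)^{-d-m}$ is bounded along a typical sequence. By (6.2),
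$$\Big|\int r_h\Big|\le\|\varphi G_h\|_0\|W_h\|_s+o(1).$$
The ergodic theorem gives $\|\varphi G_h\|_0^2\to\|\varphi\|_0^2/\kappa$. Therefore
$$\kappa\,\langle\omega(\Delta v+g),\varphi\rangle^2\le\|\varphi\|_0^2\liminf\mathcal C(v_h),$$
and the proposition follows by duality. ∎

### 6.3 Upper bound

**Proposition 6.3 (the price is attained).** *For any $\varepsilon\to0$ there are admissible $\hat w_h\to\hat u$ in $L^2$ in probability with $\mathcal C(\hat w_h)\le\kappa\mathcal E(\hat u)+o_P(1)$.*

*If $f$ is smooth and $\varepsilon/h\to\infty$, they can be chosen to satisfy $P\hat w_h=g_\varepsilon$ throughout $S_\varepsilon$, with probability tending to one.*

*Proof.* Smooth functions are dense in $\mathcal A$: approximate in $H^2\cap H^1_0$ and subtract a lifting of the normal trace. Fix a smooth $v\in\mathcal A$ and put $r=\Delta v+g$. Fix also $\Phi\in\mathcal V$ of mean one and a small $\rho>0$.

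*Step 1: construction.* Choose cutoffs $\zeta_1,\zeta_2$ that are fixed functions of $t/\rho$. The first is $0$ on $S_\rho$ and $1$ off $S_{2\rho}$. The second is $0$ on $S_{3\rho}$ and $1$ off $S_{4\rho}$. For $\psi\in C_c^\infty(\Omega\setminus\bar S_{3\rho})$, solve
$$\Delta y_h=\psi\Phi_h-\zeta_2r,\qquad y_h\in H^1_0(\Omega),$$
and put $w=v+\zeta_1y_h$.

The right side is bounded and converges weakly in probability to $\psi-\zeta_2r$. Hence $\|y_h\|_0\le C\|\psi-\zeta_2r\|_0+o_P(1)$. Also, $y_h$ is harmonic in $S_{3\rho}$. We can therefore choose $\psi$ so close to $\zeta_2r$ that, with probability tending to one,
$$\|\psi-\zeta_2r\|_0+\|y_h\|_0\le\rho,\qquad \|[\Delta,\zeta_1]y_h\|_{C^J}\le1 .$$

For $\ell<\rho$ we have
$$g_\varepsilon-Pw=\psi\Phi_h+r',\qquad r'=g_\varepsilon-Pv-\zeta_2r+[\Delta,\zeta_1]y_h .$$
The term $\psi\Phi_h$ vanishes on $X$. The term $r'$ is supported in $\bar S_{4\rho}$ and is tame, with a constant independent of $\rho$. Adding the correction of Lemma 4.2 for $r'$ makes $w$ admissible. This correction obeys (4.4).

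*Step 2: the cost of $w$.* Take $\zeta_3\in C_c^\infty(\Omega\setminus\bar S_{2\rho})$ equal to $1$ near $\operatorname{supp}\psi$, and put $V_h=h^m\zeta_3y_h$. By elliptic regularity, $\|y_h\|_2+h^m\|y_h\|_s$ is bounded, and $y_h$ is bounded in $C^J$ away from $\operatorname{supp}\psi$. So $h^mw-V_h\to0$ and $V_h\rightharpoonup0$ in $H^s$. Assumption 2.2 and Rellich's theorem give
$$\mathcal C(w)\le\|\Lambda\Delta(\omega V_h)\|_0^2+o(1)=\|h^m\Lambda(\omega\psi\Phi_h)\|_0^2+o(1).$$
By the spectral representation of $\Phi$,
$$\mathbb E\|h^m\Lambda(\omega\psi\Phi_h)-\omega\psi(\Lambda\Phi)_h\|_0^2=c\iint\big(|\xi+h\xi'|^m-|\xi|^m\big)^2|\widehat{\omega\psi}(\xi')|^2\,d\xi'\,d\mu_\Phi(\xi).$$
This tends to zero by dominated convergence. The ergodic theorem now yields
$$\mathcal C(w)\le\|\omega\psi\|_0^2\,\mathbb E|\Lambda\Phi(0)|^2+o_P(1).$$

Choose $v$ close to $\hat u$ in $H^2$, then $\Phi$ nearly optimal in (6.1), then $\rho$ small. Estimate (4.4), Markov's inequality and a diagonal argument prove the first assertion.

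*Step 3: solving the equation in the layer.* Suppose $f$ is smooth and $\varepsilon/h\to\infty$. Then $|D^jr'|\le C_j\varepsilon^{-j}$ on $S_{4\varepsilon}$. Solve $Py=r'$ in $S_{4\varepsilon}$ with zero boundary values. For a large fixed $K$,
$$P\big(\varepsilon^2(e^{4K}-e^{Kt/\varepsilon})\big)=(K^2+K\varepsilon\Delta t+K\varepsilon b_\varepsilon)e^{Kt/\varepsilon}\ge c>0 .$$
The maximum principle gives $|y|\le C\varepsilon^2$. Interior estimates then give $|D^jy|\le C_j\varepsilon^{2-j}$ on $S_{3\varepsilon}$.

Cut $y$ off between $S_{2\varepsilon}$ and $S_{3\varepsilon}$, and add the result to $w$ before applying Lemma 4.2. The added function has cost $O(h^{2m}\varepsilon^{1-2m})=o(1)$. The new $r'$ is still tame and vanishes on $S_{2\varepsilon}$. Its correction therefore vanishes on $S_\varepsilon$. ∎

## 7 Implicit bias of RM methods

We first return to $X_n$. Extend it to an infinite independent uniform sequence. Let $X^\pm$ consist of the first $N^\pm$ points, where $N^\pm$ are Poisson variables, independent of the sequence, with means $n\pm n^{2/3}$. These are Poisson processes whose spacings are asymptotic to $h$. With probability tending to one,
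$$X^-\subset X_n\subset X^+ .$$
We construct competitors using $X^+$, so they are admissible for $X_n$. We apply Section 5 and Proposition 6.2 using $X^-$, so these results cover every function admissible for $X_n$. In particular, minimality of $u_n$ and Proposition 6.3 give, for any $\varepsilon\to0$,
$$\mathcal C(u_n)\le\kappa\mathcal E(\hat u)+o_P(1). \tag{7.1}$$

### 7.1 Sufficiency in Theorem 3.1

In cases 1 and 3, Proposition 4.4 gives $\mathcal C(u_n)=o_P(1)$. Proposition 5.5 then identifies the limit as $\tilde u$ or $u$, respectively.

In case 2, work along a typical sequence. By (7.1) and Proposition 5.4, the functions $u_n$ are precompact in $H^1_0$. Any limit $v$ lies in $W^{2,p}$ and has $\partial_\nu v=0$ on $\Gamma$. Proposition 6.2 gives $\Delta v\in L^2$, so $v\in\mathcal A$. Along the subsequence converging to $v$,
$$\kappa\mathcal E(v)\le\liminf\mathcal C(u_n)\le\limsup\mathcal C(u_n)\le\kappa\mathcal E(\hat u).$$
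Uniqueness of the minimizer gives $v=\hat u$, and the costs converge as stated. ∎

### 7.2 Necessity in Theorem 3.1

**Lemma 7.1 (asymptotic orthogonality).** *Along a typical sequence, let $\hat w_h$ and $w_h$ be admissible. Suppose $\hat w_h\to\hat u$ in $L^2$ with $\limsup\mathcal C(\hat w_h)\le\kappa\mathcal E(\hat u)$. Suppose $w_h\to w\in\{u,\tilde u\}$ in $L^2$ with $\mathcal C(w_h)\le K$. Then $h^{2m}\langle\hat w_h,w_h\rangle_{\mathcal H}\to0$.*

*Proof.* Let $c$ be a limit point of these inner products. For every real $\xi$, the function $(1-\xi)\hat w_h+\xi w_h$ is admissible. Since $\Delta w+g=0$ off $\Gamma$,
$$\mathcal E((1-\xi)\hat u+\xi w)=(1-\xi)^2\mathcal E(\hat u).$$
Expanding the cost and applying Proposition 6.2 gives $0\le2\xi(1-\xi)c+\xi^2K$. Letting $\xi\to0$ from both sides shows $c=0$. ∎

Let $f$ be generic. Every sequence has a subsequence that lies in one of the three regimes, or satisfies $\varepsilon\asymp\varepsilon_-$ or $\varepsilon\asymp\varepsilon_+$. The three limits are distinct. It therefore suffices to exclude each of them when $\varepsilon\asymp\varepsilon_\pm$.

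Suppose $u_n\to u$ or $u_n\to\tilde u$ in probability. Apply Lemma 7.1 with $w_h=u_n$ and with $\hat w_h$ from Proposition 6.3. By (2.1), $\mathcal C(u_n)=o_P(1)$. This contradicts Proposition 5.5(3).

Suppose $u_n\to\hat u$ in probability. Proposition 4.4 supplies competitors $w_h$ of cost $O_P(1)$ on events whose probabilities are bounded below. Choose a typical sequence in these events, and apply Lemma 7.1 with $\hat w_h=u_n$. Again (2.1) gives $\mathcal C(u_n)\to0$. Proposition 6.2 then gives $\mathcal E(\hat u)=0$, so $\hat u=\tilde u$. This contradicts genericity. ∎

### 7.3 Proofs of Theorems 3.2 and 3.3

At samples off $S_\varepsilon$ we have $|\Delta v|\le C(1+|L_\varepsilon v-f|)$. Hence (2.2) and (7.1) give $\sup_\tau\mathcal M(u_n(\tau))=O_P(1)$.

If Theorem 3.2 failed, there would be a typical sequence, along a subsequence, and times $\tau_n$ with $u_n(\tau_n)\to u$ in $L^2$. Lemma 5.2 needs no boundary condition, and here $\lambda\to0$. It shows that the distribution $\Delta u$ belongs to $L^p(\Omega)$. Then $-\Delta u=g$ on all of $\Omega$, so $u=\tilde u$. This contradicts genericity and proves Theorem 3.2.

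For Theorem 3.3, the competitors in the second part of Proposition 6.3 satisfy all the added constraints. So (7.1) holds for the new RM solution. That solution is also admissible for $X_n$. The argument for case 2 in Section 7.1 applies unchanged. ∎

## 8 Discussion: the role of the network

The modified solution and the threshold $\varepsilon_-$ are the same for all kernels satisfying Assumption 2.2. This supports the view of [17] that their failure is insensitive to the architecture. Locking does depend on the network: the exponent $m$ determines when it ends, and the weight $\omega$ enters the limit equation. Positive weights on the terms of the loss have no effect on $u_n$, since they do not change the admissible set.

Our results concern the kernel regime, with the width sent to infinity first and the boundary penalty integrated exactly. They do not cover feature learning or analytic activations, and so do not cover the tanh networks trained by Adam in [17]. Our coefficients are also more special than the BV class considered there. At the critical scales $\varepsilon\asymp\varepsilon_\pm$ we have excluded all three limits but have not identified what replaces them.

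## Appendix A. Proof of Proposition 2.3

*The kernel.* Let $K_j(x,y)=\mathbb E[(w\cdot x+b)_+^j(w\cdot y+b)_+^j]$. Bach [4, Propositions 3 and 4] proves two facts on $B(0,R_0)$:

- $K_j$ is a polynomial plus a positive multiple of $(-1)^{j+1}|x-y|^{2j+1}$.
- Its reproducing kernel Hilbert space is $H^{s_j}$ with equivalent norms, where $s_j=j+(d+1)/2$.

Cut off the radial term outside $B(0,2R_0)$. Its Fourier transform is then $c|\xi|^{-2s_j}$, with $c>0$, up to a rapidly decaying error at infinity. Thus, as a map $H^{s_j}(\Omega)^*\to H^{s_j}(\Omega)$, the kernel $K_j$ is a positive multiple of $(1-\Delta)^{-s_j}$ plus a compact operator.

The tangent kernel is
$$K=K_k+k^2(1+x\cdot y)K_{k-1}.$$
Put $s=s_{k-1}$. The space of $K$ is the sum of $H^{s+1}$, $H^s$ and the spaces $x_iH^s$, so it equals $H^s(\Omega)$. Smooth multipliers commute with $(1-\Delta)^{-s}$ up to lower-order terms. Hence $K-K^\circ$ is compact, where $K^\circ=\omega^{-1}(1-\Delta)^{-s}\omega^{-1}$ and $\omega=c(1+|x|^2)^{-1/2}$.

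Both operators are isomorphisms $H^s(\Omega)^*\to H^s(\Omega)$, so their inverses also differ by a compact operator. The quadratic forms of the inverses are $\|v\|_{\mathcal H}^2$ and $\|\omega v\|_s^2$. This proves Assumption 2.2. For outer-layer training, take $K=K_k$.

*The dynamics.* We use the standard lazy-training argument [6, 13], with the paired initialization of [30]. The initial output is zero. The energy identity for gradient flow gives $|\theta(\tau)-\theta(0)|^2\le\tau R_n(0)$, independently of $M$.

For $k\ge4$, the map from the parameters of one neuron to $C^2(\bar\Omega)$ has a locally Lipschitz derivative. By Cauchy–Schwarz, the Jacobian of $\theta\mapsto u_\theta\in C^2(\bar\Omega)$ is bounded and changes by $O(M^{-1/2})$ on bounded time intervals.

By the strong law of large numbers in $C(\bar\Omega\times\bar\Omega)$, the empirical tangent kernel therefore converges to $K$, together with two derivatives in each variable, uniformly on bounded time intervals. The output solves a linear inhomogeneous equation in $C^2(\bar\Omega)$ whose coefficients are given by these derivatives. Gronwall's inequality gives $u_{\theta(\tau)}\to u_n(\tau)$. ∎
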